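\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Estimating principal component error under nonstationary,\\ serially dependent noise:\\ a generic threshold for the number of observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a factor model with a growing number $p$ of variables and a fixed number $n$ of observations, sample eigenvalues reveal the distance from a principal component to the span of the factor exposures, provided the noise is serially uncorrelated and has the same average variance on every date. We drop both provisos. Subject to a bound on its cross-sectional covariance, the noise may have a law that varies with the variable, the date, the exposures and the factor returns, and it may be dependent across dates at most $q$ apart. For generic factor returns and generic first three cross-sectional moments of the exposures, we show that $k+2q+3$ observations of a $k$-factor model suffice to estimate $k$ consistently and the distance at rate $p^{-1/2}$. If $k\ge6$ or $k>3+q/2$, no estimator of the distance is consistent over this class of models with fewer observations. The number of observations needed in excess of $k$ therefore does not grow with $k$. In contrast, separating signal from noise by second moments alone takes an excess of more than $q+\sqrt{2k(q+1)}$, by the count that gives Ledermann's classical bound when $q=0$.
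\end{abstract}

\noindent\textbf{Keywords:} statistical factor model, principal component analysis, estimation error, heteroskedasticity, serial dependence, identification, Ledermann bound

\section{Introduction}

Principal component analysis is the usual way to fit a latent factor model
\[
y=Bf+z
\]
to a large cross-section observed on a few dates. Here $y$ is a $p$-vector of returns, $B$ holds the exposures (or loadings) to $k$ factors with returns $f$, and $z$ is the vector of specific returns (or noise). In the high dimension, low sample size (HL) regime, $p$ grows while the number of dates $n$ stays fixed, and the $j$th sample eigenvector $h_j$ remains at a positive angle from the exposure subspace $\cB=\col(B)$. \citet{bernstein2026} call $\sin^2\angle(h_j,\cB)$ the \emph{out-of-subspace error}. They show that it is the part of the error in $h_j$ that data can measure: it is consistently estimated by $\ell/\theta_j$, the average bulk sample eigenvalue divided by the $j$th sample eigenvalue.

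This estimator needs the $p\times n$ noise matrix $Z$ to satisfy $Z^\top Z/p\to\delta^2I_n$. One volatile date is enough to defeat it. If the limit is $\operatorname{diag}(\gamma,1,\dots,1)$ with $\gamma$ large, then $h_1$ is nearly all noise and its error is close to $1$, while $\ell/\theta_1$ is close to $0$. Bernstein et al.\ conjecture that the requirement of a common noise level can be relaxed. Serial dependence, such as that created by overlapping returns, raises the same difficulty. We ask how many observations are needed to measure the error when both are present and neither is modeled.

\paragraph{The main result.}
Suppose the specific returns have mean zero and bounded cross-sectional covariance, and are independent across dates more than $q$ apart. Their law is otherwise unknown and may depend on $B$ and on the factor returns. For generic factor returns and exposure moments, the out-of-subspace error is estimable at rate $p^{-1/2}$ whenever
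\begin{equation}\label{eq:threshold}
n\ \ge\ k+2q+3 .
\end{equation}
If $k\ge6$ or $k>3+q/2$, then \eqref{eq:threshold} is also necessary for an estimator that is consistent under all such noise. For the independent, nonstationary noise of the conjecture, the threshold is thus exactly $k+3$ for every $k\ge4$.

\paragraph{Where the threshold comes from.}
Take $n=k+2q+3$, and cut the window into three nonempty blocks separated by two gaps of $q$ dates. The blocks contain $k+3$ dates, so three linearly independent weightings of these dates cancel the factor returns. Apply these weightings to the history of one variable, block by block, to obtain three vectors in $\R^3$. Their systematic parts add to zero and so have determinant zero. Their specific parts are independent with mean zero, and a determinant is linear in each argument. Hence the determinant has mean zero, whatever the volatilities.

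There are $\binom{k+2}{2}$ ways to cut the window, so the number of these moment conditions is quadratic in $k$. The unknown span of the factor returns has only $k(2q+3)$ parameters. With one date fewer, the conditions disappear, and we show that noise can then hide the information in all higher moments as well.

\medskip
Section~\ref{sec:lit} reviews the literature. Sections~\ref{sec:model} and~\ref{sec:assume} give the model and assumptions, and Section~\ref{sec:moments} reduces the problem to moments of fixed size. Sufficiency of \eqref{eq:threshold} is in Section~\ref{sec:suff} and necessity in Section~\ref{sec:nec}. Section~\ref{sec:prior} compares the results with their closest antecedents. The algebraic arguments are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Related literature and new contributions}\label{sec:lit}

\subsection{Factor models with a fixed number of observations}

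\citet{connor1986} recover factor returns from the $n\times n$ Gram matrix of a large cross-section. The error in sample eigenvectors in this regime is studied by \citet{jung2012}, \citet{goldberg2022}, \citet{bernstein2026} and \citet{gurdogan2026}. In all of these the noise adds a multiple of the identity to the limiting Gram matrix. \citet{bai2003} shows that fixed-$n$ consistency of principal component factor estimates depends on this property. An unknown diagonal noise term is allowed by \citet{jones2001} and \citet{fortin2023}, and in a different regime by \citet{zhang2022}. These methods fit second moments.

\subsection{Identification in factor analysis}

Recovering a matrix of rank $k$ from its off-diagonal entries is the classical identification problem of factor analysis. Our dates play the role of the observed variables there, and our exposures play the role of the latent factors. \citet{anderson1956} give a sufficient condition that requires $n\ge2k+1$. Counting parameters gives the bound $(n-k)^2\ge n+k$ of \citet{ledermann1937}. \citet{shapiro1985} proves generic local identification under this bound, and \citet{bekker1997} prove generic global identification when the inequality is strict. Higher moments go further under independence assumptions that we do not make; see Section~\ref{sec:prior}.

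\subsection{Our contributions}

Theorem~\ref{thm:id} shows that, under \eqref{eq:threshold}, moments of order at most three at well separated dates generically determine the noise-free Gram matrix. Theorem~\ref{thm:est} turns this into estimators of the number of factors and of the out-of-subspace error. Corollary~\ref{cor:correct} gives corrected principal components for which the error decomposition of \citet{bernstein2026} holds again. Theorem~\ref{thm:nonest} shows, for $k\ge6$ or $k>3+q/2$, that no method can do with fewer observations. To our knowledge this threshold is new even for $q=0$.

\section{The factor model and the estimation target}\label{sec:model}

The data form a $p\times n$ matrix
\[
Y=BF+Z,
\]
where $B\in\R^{p\times k}$ is deterministic of rank $k$, the factor path $F=(f_1,\dots,f_n)\in\R^{k\times n}$ has rank $k$, and $1\le k<n$. We condition on $F$ throughout and take limits as $p\to\infty$ with $n$, $k$ and $F$ fixed. Written as a column vector, row $i$ of the data is
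\[
Y_i=x_i+Z_i,\qquad x_i:=F^\top B_i .
\]
Every signal $x_i$ lies in the $k$-dimensional subspace $V:=\col(F^\top)\subset\R^n$.

Let $C:=Y^\top Y/p$ and let $w_j$ be its $j$th unit eigenvector. The $j$th principal component is $h_j=Yw_j/\|Yw_j\|$. The columns of $\bar b:=B(B^\top B)^{-1/2}$ are an orthonormal basis of $\cB$, and $\Pi:=\bar b\bar b^\top$ is the projector onto $\cB$. Our target is
\begin{equation}\label{eq:target}
\sin^2\angle(h_j,\cB)=1-\frac{w_j^\top(Y^\top\Pi Y/p)\,w_j}{w_j^\top Cw_j},\qquad j\le k .
\end{equation}

Fix a known integer $q\ge0$, and put $s:=q+1$. A set $I$ of dates is \emph{separated} if any two of its elements differ by at least $s$. A sequence indexed by dates is \emph{$q$-dependent} if its restrictions to two sets of dates are independent whenever the distance between the sets exceeds $q$. We write $x_I:=\prod_{l\in I}x_l$ for $x\in\R^n$, and $[a,b]$ for the set of integers from $a$ to $b$.

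\section{Model and data assumptions}\label{sec:assume}

\paragraph{Overview of the assumptions.}
The first assumption provides limits for three cross-sectional moments of the exposures. The second ensures that products of specific returns at separated dates average out across variables. It places no condition on the joint law of dates that are close together.

\begin{assumption}[Exposures]\label{asm:B}
The averages $p^{-1}\sum_{i\le p}\|B_i\|^4$ are bounded, and
\[
\frac1p\sum_{i\le p}B_i\to\mu,\qquad \frac1p\sum_{i\le p}B_iB_i^\top\to G_B,\qquad \frac1p\sum_{i\le p}B_i^{\otimes3}\to\tau,
\]
with $G_B$ positive definite.
\end{assumption}

\begin{assumption}[Specific returns]\label{asm:Z}
There is a constant $c$ such that, for every $p$, every $a\in\R^p$ and every separated set $I$ with $1\le|I|\le3$,
\[
\E\Big(\sum_{i\le p}a_i\prod_{l\in I}Z_{il}\Big)^2\le c\,\|a\|^2 .
\]
\end{assumption}

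\begin{remark}[Sufficient conditions]\label{rem:suff}
Each of the following implies Assumption~\ref{asm:Z}.

(a) The columns of $Z$ have mean zero, are $q$-dependent, and have covariance matrices of uniformly bounded spectral norm. Indeed, the columns indexed by $I$ are then mutually independent. The second-moment matrix of $(\prod_{l\in I}Z_{il})_{i\le p}$ is therefore the entrywise product of their covariance matrices. This is a principal submatrix of their Kronecker product, so its norm is bounded.

(b) The rows of $Z$ are independent, the entries have uniformly bounded sixth moments, and $\E[Z_{il}\mid Z_{il'}:l'<l-q]=0$. The products are then independent across $i$, with mean zero and bounded variance.

Condition (a) with $q=0$ covers the noise assumption of \citet{bernstein2026}, the date-specific noise levels of their conjecture, and the common volatility shock that they exclude. Condition (b) allows volatility to persist over the whole window.
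\end{remark}

We call $(F,\mu,G_B,\tau)$ the \emph{parameter} of the model. A statement holds for \emph{generic} parameters if it holds outside the zero set of a nonzero polynomial that depends only on $k$, $n$ and $q$. The exceptional set is closed, has Lebesgue measure zero, and does not depend on the noise.

\begin{remark}\label{rem:generic}
Genericity is a real restriction, because our argument uses the mean and the skewness of the exposures. Our results make no promise for centrally symmetric exposures, whose odd moments vanish, or for Gaussian exposures, whose third moments are functions of the first two.
\end{remark}

\section{Moment reduction}\label{sec:moments}

\paragraph{Signal moments.}
Collect the first three moments of the signal in
\[
\sigma^{(p)}=(m^{(p)},K^{(p)},T^{(p)}):=\frac1p\sum_{i\le p}\big(x_i,\ x_i^{\otimes2},\ x_i^{\otimes3}\big).
\]
By Assumption~\ref{asm:B}, $\sigma^{(p)}$ converges to a limit $\sigma=(m,K,T)$ determined by the parameter. In particular $m=F^\top\mu$, and $K=F^\top G_BF$ is the limiting Gram matrix of the noise-free data.

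Write $\Sym^rV$ for the symmetric tensors in $V^{\otimes r}\subset(\R^n)^{\otimes r}$. Both $\sigma^{(p)}$ and $\sigma$ belong to
\[
\cM_k:=\bigcup_{\dim V'=k}V'\times\Sym^2V'\times\Sym^3V' .
\]
These sets increase with $k$, and they are closed because the Grassmannian is compact. An entry of a tensor is \emph{separated} if its indices are distinct and form a separated set. Let $\sep(\sigma)$ list the separated entries of $m$, $K$ and $T$; it includes all of $m$. Its sample counterpart $\hat c$ has entries
\[
\hat c_I:=\frac1p\sum_{i\le p}\prod_{l\in I}Y_{il},\qquad I\text{ separated},\ 1\le|I|\le3 .
\]

\begin{proposition}[Separated moments survive the noise]\label{prop:reveal}
Under Assumptions~\ref{asm:B} and~\ref{asm:Z},
\begin{gather}
\hat c=\sep(\sigma^{(p)})+O_P(p^{-1/2}),\label{eq:chat}\\
\frac{\bar b^\top Y}{\sqrt p}=\Big(\frac{B^\top B}{p}\Big)^{1/2}F+O_P(p^{-1/2}),\qquad
\frac{Y^\top\Pi Y}{p}=K^{(p)}+O_P(p^{-1/2}).\label{eq:proj}
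\end{gather}
\end{proposition}

\begin{proof}
Expanding the product, $\hat c_I-p^{-1}\sum_i(x_i)_I$ is the sum over nonempty $J\subseteq I$ of
\[
\frac1p\sum_i(x_i)_{I\setminus J}\prod_{l\in J}Z_{il}.
\]
Each term has second moment at most $cp^{-2}\sum_i(x_i)_{I\setminus J}^2=O(1/p)$, since $|I\setminus J|\le2$. This proves \eqref{eq:chat}. The columns of $\bar b$ are deterministic unit vectors, so $\bar b^\top Z=O_P(1)$, which gives \eqref{eq:proj}.
\end{proof}

By \eqref{eq:target} and \eqref{eq:proj}, it is enough to estimate $K^{(p)}$. Its separated entries are estimated directly, and the problem is to fill in the band $|a-b|\le q$. The next proposition shows that separated moments may be all the information there is.

\begin{proposition}[Noise can hide everything else]\label{prop:hide}
For each $L>0$ there are laws $P_x$ on a finite subset of $\R^n$, indexed by $\|x\|_\infty\le L$, with the following properties.
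\begin{enumerate}
\item[(i)] $P_x$ has mean $x$ and is $q$-dependent.
\item[(ii)] If $x$ is random, the mixture $\E P_x$ depends on the law of $x$ only through the moments $\E x_I$ with $I$ separated.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $M=2^nL$, and for $y\in\{-M,M\}^n$ set
\begin{equation}\label{eq:binary}
P_x(y):=2^{-n}\sum_{I\text{ separated}}\frac{x_I\,y_I}{M^{2|I|}} .
\end{equation}
The empty set contributes $1$ to the sum, and each other term is at most $2^{-n}$ in absolute value. Hence $P_x(y)>0$. The functions $y_I$ are orthogonal under the uniform law. It follows that $P_x$ is a probability, under which $y_I$ has mean $x_I$ if $I$ is separated and mean $0$ otherwise.

If $I$ and $I'$ are more than $q$ apart, then $I\cup I'$ is separated exactly when both $I$ and $I'$ are. So the mean of $y_Iy_{I'}$ is the product of the means. Since such monomials span all functions of two-valued coordinates, (i) follows. Part (ii) is read off \eqref{eq:binary}.
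\end{proof}

For $q=0$, \eqref{eq:binary} is the law of independent binary observations with given means. For $q\ge1$, the restriction to separated sets is modeled on the extremal measure of \citet{shearer1985}.

\section{Estimable error}\label{sec:suff}

\subsection{Identification and estimation}

\begin{theorem}[Separated moments identify the signal]\label{thm:id}
Let $n\ge k+2q+3$. For generic parameters:
\begin{enumerate}
\item[(i)] $\sigma$ is the only point of $\cM_k$ with separated entries $\sep(\sigma)$;
\item[(ii)] there is a constant $L$ such that $\|\sigma'-\sigma''\|\le L\|\sep(\sigma')-\sep(\sigma'')\|$ for all $\sigma',\sigma''\in\cM_k$ in a neighborhood of $\sigma$;
\item[(iii)] $\sep(\sigma)$ is at positive distance from $\sep(\cM_{k-1})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:A}. To define the estimator, set
\begin{equation}\label{eq:crit}
D_r:=\min_{\sigma'\in\cM_r}\Big\{\|\hat c-\sep(\sigma')\|+p^{-1/2}\|\sigma'\|\Big\},\qquad 0\le r\le n .
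\end{equation}
The minimum is attained because $\cM_r$ is closed and the criterion is coercive. Let $\hat k$ be the least $r$ with $D_r\le p^{-1/4}$, or $n$ if there is none. Let $\hat\sigma=(\hat m,\hat K,\hat T)$ be a measurable choice of minimizer for $r=\hat k$. The construction uses only $Y$ and $q$.

\begin{theorem}[Out-of-subspace error is estimable]\label{thm:est}
Let Assumptions~\ref{asm:B} and~\ref{asm:Z} hold, let $n\ge k+2q+3$, and let the parameter be generic. Then $\hat k=k$ with probability tending to one, $\hat K=K^{(p)}+O_P(p^{-1/2})$, and for each $j\le k$,
\begin{equation}\label{eq:main}
\sin^2\angle(h_j,\cB)=1-\frac{w_j^\top\hat Kw_j}{w_j^\top Cw_j}+O_P(p^{-1/2}).
\end{equation}
\end{theorem}

The theorem needs neither a limit for $Z^\top Z/p$ nor gaps between the eigenvalues of $C$.

\subsection{Proof of estimability}

\paragraph{Step 1: the number of factors.}
Taking $\sigma'=\sigma^{(p)}$ in \eqref{eq:crit} and using \eqref{eq:chat} gives $D_k=O_P(p^{-1/2})$. For $r<k$, $D_r$ is at least the distance from $\hat c$ to $\sep(\cM_{k-1})$. This distance has a positive limit in probability by Theorem~\ref{thm:id}(iii). Hence $\hat k=k$ with probability tending to one, and we work on this event.

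\paragraph{Step 2: the signal moments.}
The bound on $D_k$ gives
\[
\|\hat\sigma\|=O_P(1),\qquad \sep(\hat\sigma)-\sep(\sigma^{(p)})=O_P(p^{-1/2}).
\]
By Theorem~\ref{thm:id}(i), $\|\sep(\sigma')-\sep(\sigma)\|$ is bounded away from zero on every compact subset of $\cM_k\setminus\{\sigma\}$. Therefore $\hat\sigma\to\sigma$ in probability. Theorem~\ref{thm:id}(ii) now yields $\hat\sigma-\sigma^{(p)}=O_P(p^{-1/2})$.

\paragraph{Conclusion.}
By \eqref{eq:proj}, $\hat K-Y^\top\Pi Y/p=O_P(p^{-1/2})$. Moreover $C\succeq Y^\top\Pi Y/p$, and the right side converges in probability to $K$, which has rank $k$. So the denominator in \eqref{eq:target}, the $j$th eigenvalue of $C$, is bounded away from zero in probability. This proves \eqref{eq:main}.\hfill$\square$

\subsection{Corrected principal components}

Unequal noise also turns $h_j$ within $\cB$, away from the principal component of the noise-free data $BF$. The estimate $\hat K$ lets us remove this effect.

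Let $\Sigma_f$ be the positive definite population factor covariance, and let $b_j$ be the $j$th unit eigenvector of $B\Sigma_fB^\top$. Following \citet{bernstein2026}, let $(\lambda_j,\omega_j)$ be the $j$th eigenpair of $M_F:=G_B^{1/2}FF^\top G_B^{1/2}/n$, and let $\beta_j$ be the $j$th unit eigenvector of $M_f:=G_B^{1/2}\Sigma_fG_B^{1/2}$. Their \emph{rotation error} $\operatorname{RE}_j:=\sin^2\angle(\omega_j,\beta_j)$ is the limiting error of noise-free principal component analysis.

Let $E$ and $\hat E$ hold the $k$ leading unit eigenvectors of $K$ and $\hat K$. Let $\hat a_j$ be column $j$ of $C^{-1}\hat E(\hat E^\top C^{-1}\hat E)^{-1}$. These are generalized least squares weights of the kind introduced by \citet{bartlett1937}. Put $\tilde h_j:=Y\hat a_j/\|Y\hat a_j\|$.

\begin{corollary}[The error decomposition restored]\label{cor:correct}
In the setting of Theorem~\ref{thm:est}, suppose that $M_F$ and $M_f$ each have distinct eigenvalues, and that $C$ converges in probability to a positive definite matrix $C_\infty$. Then, in probability,
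\begin{gather*}
\sin^2\angle(\tilde h_j,\cB)\to\widetilde{\operatorname{OE}}_j:=1-\frac{n\lambda_j}{[(E^\top C_\infty^{-1}E)^{-1}]_{jj}},\\
\sin^2\angle(\tilde h_j,b_j)\to\widetilde{\operatorname{OE}}_j+(1-\widetilde{\operatorname{OE}}_j)\operatorname{RE}_j .
\end{gather*}
Substituting $\hat K$ and $C$ for $K$ and $C_\infty$ gives a consistent estimator of $\widetilde{\operatorname{OE}}_j$.
\end{corollary}

\begin{proof}
The nonzero eigenvalues of $K$ are the $n\lambda_j$. With suitable signs, $G_B^{1/2}F=\sum_j\sqrt{n\lambda_j}\,\omega_je_j^\top$, where $e_j$ is column $j$ of $E$. Up to sign, $\hat a_j$ converges to a vector $a_j$ such that $E^\top a_j$ is the $j$th coordinate vector and $a_j^\top C_\infty a_j=[(E^\top C_\infty^{-1}E)^{-1}]_{jj}$. By \eqref{eq:proj}, again up to sign,
\[
\bar b^\top\tilde h_j\to\frac{G_B^{1/2}Fa_j}{(a_j^\top C_\infty a_j)^{1/2}}=(1-\widetilde{\operatorname{OE}}_j)^{1/2}\,\omega_j .
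\]
Also $b_j\in\cB$, and $\bar b^\top b_j$ is the $j$th unit eigenvector of $\bar b^\top B\Sigma_fB^\top\bar b/p$, which converges to $M_f$. So $\bar b^\top b_j\to\beta_j$ up to sign. Both limits follow, and the last assertion holds by continuity.
\end{proof}

\section{Non-estimable error}\label{sec:nec}

Below the threshold, two models can generate data with the same law and still have different errors.

\begin{theorem}[Fewer observations do not suffice]\label{thm:nonest}
Let $k<n\le k+2q+2$, suppose that $k\ge6$ or $k>3+q/2$, and fix $j\le k$. Let $(F,\mu,G_B)$ be generic. Let $\nu$ be any law on $\R^k$ with a compactly supported density, mean $\mu$ and second moment $G_B$.

Then there is another pair $(F',\nu')$, whose parameter is as close as we please to that of $(F,\nu)$, and there are two models with the following properties. One has path $F$ and exposures drawn independently from $\nu$, and the other has path $F'$ and exposures drawn independently from $\nu'$.
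\begin{enumerate}
\item[(i)] Given the exposures, the specific returns in each model are bounded, mean zero, independent across variables and $q$-dependent across dates. Assumptions~\ref{asm:B} and~\ref{asm:Z} hold for almost every sequence of exposures.
\item[(ii)] The data $Y$ have the same law in the two models, for every $p$.
\item[(iii)] The errors $\sin^2\angle(h_j,\cB)$ converge almost surely to different constants in the two models.
\end{enumerate}
Consequently, no function of $Y$ estimates $\sin^2\angle(h_j,\cB)$ consistently in all models that have a generic parameter and satisfy Assumptions~\ref{asm:B} and~\ref{asm:Z}, even if $k$ is known.
\end{theorem}

The proof is in Appendix~\ref{app:B}.

\begin{remark}[Scope]
The theorem concerns estimators that work for all admissible noise. Smaller classes can need fewer observations: $k+1$ suffice in the stationary class of \citet{bernstein2026}. Some restriction on $k$ is also needed. If $k=1$, $q=0$ and $n=2$, then $m$ generically spans $V$, and $K_{12}$ then determines $K$. We do not determine the threshold for $k\le\min(5,\,3+q/2)$.
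\end{remark}

\section{Relation to prior work}\label{sec:prior}

When $Z^\top Z/p\to\delta^2I_n$, we have $C\to K+\delta^2I_n$. The estimator in \eqref{eq:main} then tends to $\delta^2/(n\lambda_j+\delta^2)$, the limit of $\ell/\theta_j$ in Theorem~2 of \citet{bernstein2026}. Our noise assumption is weaker than theirs. In exchange we ask more of the exposures, and our limits are in probability. Their non-estimability theorem, like that of \citet{gurdogan2026}, concerns rotation within $\cB$. Theorem~\ref{thm:nonest} concerns the component of the error that is estimable in their models.

For $q=0$ and $(n-k)^2>n+k$, generic estimability can be deduced from the uniqueness theorem of \citet{bekker1997}. No argument based on second moments alone reaches \eqref{eq:threshold} for large $k$. Symmetric matrices of rank $k$ have $nk-\binom k2$ parameters, and for $n>q$ there are $\binom{n-q}{2}$ separated pairs. Second moments can therefore identify a generic $K$ only if $n>k+q$ and
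\begin{equation}\label{eq:leder}
\binom{n-k-q}{2}\ge k(q+1).
\end{equation}
This is Ledermann's bound when $q=0$, and it forces $n-k>q+\sqrt{2k(q+1)}$. Table~\ref{tab:compare} compares the two requirements.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$(k,q)$ & $(10,0)$ & $(10,1)$ & $(20,4)$ & $(70,0)$ & $(70,4)$\\
\midrule
Least $n$ allowed by \eqref{eq:leder} & 15 & 18 & 39 & 83 & 101\\
$k+2q+3$ & 13 & 15 & 31 & 73 & 81\\
\bottomrule
\end{tabular}
\caption{A lower bound on the observations needed by second-moment methods, and the exact generic threshold.}
\label{tab:compare}
\end{table}

Identification through non-normality goes back at least to \citet{reiersol1950}. \citet{mooijaart1985} and \citet{bonhomme2009} use higher moments in factor analysis with mutually independent factors, and \citet{benmoshe2021} treats dependent latent regressors. These works take the errors to be independent of the latent variables. In our setting that would forbid any relation between a security's specific volatility and its exposures. Without such independence, third moments with a repeated date are contaminated by noise. Moments at distinct indices are used to locate a latent subspace from categorical data by \citet{kovtun2007}. \citet{cui2026} show, in latent variable models with a flexible latent distribution, that perturbing this distribution can absorb a weak additional factor. Appendix~\ref{app:B} uses a perturbation in a similar spirit.

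Passing from a rank computation at one point to a generic statement is standard in rigidity theory \citep{asimow1978}, and \citet{singer2010} apply it to matrix completion. The new steps here are Lemma~\ref{lem:monomial}, which identifies the window length at which separated moments begin to constrain $V$, and the inductive rank computation in Lemma~\ref{lem:rigid}.

\section{Conclusion}

For generic parameters, the out-of-subspace error of a principal component can be measured from $k+2q+3$ observations, with no model for the volatility of the noise or for its dependence within $q$ dates. If $k\ge6$ or $k>3+q/2$, no smaller number works for all such noise. Stationary noise requires $k+1$ observations, so in this range unknown volatility costs two more, and each lag of serial dependence costs another two.

The results are asymptotic in $p$. Their constants depend on the parameter and may be large near the exceptional set of Remark~\ref{rem:generic}. The size of the problem \eqref{eq:crit} does not grow with $p$, but the problem is not convex, and we make no claim about the cost of solving it.

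\appendix

\section{Supporting results}\label{app:A}

\subsection{Separated monomials}

A $k$-dimensional subspace $V\subset\R^n$ is in \emph{general position} if any $k$ coordinates are linearly independent as functions on $V$. Equivalently, a vector in $V$ with $k$ zero coordinates is zero. For $V=\col(F^\top)$ this says that all $k\times k$ minors of $F$ are nonzero, which is a generic condition.

\begin{lemma}[Independence and spanning]\label{lem:monomial}
Let $V$ be in general position, with $k\ge1$. Consider the monomials $x_I$ with $I$ separated and $|I|=r\ge1$.
\begin{enumerate}
\item[(i)] If $n\le k+(r-1)s$, they are linearly independent on $V$.
\item[(ii)] If $n\ge k+(r-1)s$, they span the forms of degree $r$ on $V$. Equivalently, a tensor in $\Sym^rV$ whose separated entries vanish is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $I=\{l_1<\dots<l_r\}$, let $J(I)$ be the union of the $r$ disjoint blocks
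\[
\{l_1\},\quad[l_2-q,l_2],\quad\dots,\quad[l_r-q,l_r].
\]
It has $(r-1)s+1$ elements, so its complement has at most $k-1$. By general position there is $v^I\in V$ with support exactly $J(I)$.

Suppose that $I'=\{l'_1<\dots<l'_r\}$ is separated and that $x_{I'}$ is nonzero at $v^I$. Then $I'\subseteq J(I)$. Each block contains at most one element of $I'$, hence exactly one, so $l'_t\le l_t$ for all $t$. Order the sets by the sum of their elements. The matrix of values of the $x_{I'}$ at the $v^I$ is then triangular with nonzero diagonal.

(ii) Keep only the first $n'=k+(r-1)s$ dates. The projection of $V$ onto these coordinates is one-to-one, and its image is in general position. These dates have $\binom{n'-(r-1)q}{r}=\binom{k+r-1}{r}$ separated subsets of size $r$. By (i), the corresponding monomials are a basis.
\end{proof}

\subsection{A rigid configuration}

A linear map $A:V\to\R^n$ acts on tensors over $V$ by the product rule. Thus $A\cdot(u\otimes v):=Au\otimes v+u\otimes Av$, and similarly in order three. For $X\in\Sym^rV$, write $X_{[l]}\in\Sym^{r-1}V$ for the slice obtained by fixing one index at $l$, and use the same notation for symmetric tensors over $\R^n$. The term in which $A$ acts on the fixed index lies in $\Sym^{r-1}V$, so
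\begin{equation}\label{eq:slice}
(A\cdot X)_{[l]}-A\cdot X_{[l]}\in\Sym^{r-1}V .
\end{equation}

\begin{lemma}[Infinitesimal rigidity]\label{lem:rigid}
Let $n=k+2s+1$, and let $V\subset\R^n$ be $k$-dimensional and in general position. There are $K\in\Sym^2V$ and $T\in\Sym^3V$ with the following property. Suppose that $A:V\to\R^n$ is linear, that $\dot K\in\Sym^2V$ and $\dot T\in\Sym^3V$, and that all separated entries of
\[
N:=A\cdot K+\dot K\qquad\text{and}\qquad A\cdot T+\dot T
\]
vanish. Then $A(V)\subseteq V$.
\end{lemma}

The matrix $K$ here need not be positive semidefinite. It serves only to show that an algebraic rank condition can be met.

\begin{proof}
We use induction on $k$ in steps of two. The case $k=0$ is trivial.

For $k=1$, let $v$ span $V$, and take $K=v\otimes v$ and $T=0$. The ratios $\rho_l=(Av)_l/v_l$ have the same sum $\rho_a+\rho_b$ over all separated pairs. The set $\{1,s+1,n\}$ is separated, so $\rho_1=\rho_{s+1}=\rho_n$. Every other date is separated from $1$ or from $n$. Hence $\rho$ is constant and $Av\in V$.

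Now let $k\ge2$.

\medskip\noindent\emph{Step 1: the construction.}
The subspace $V_0:=\{x\in V:x_1=x_n=0\}$ has dimension $k-2$. It is in general position on the $n-2$ dates $[2,n-1]$. Let $K_0$ and $T_0$ be given by the induction hypothesis for $V_0$.

Choose $v\in V$ with $v_1=1$ and $v_n=0$ such that:
\begin{enumerate}
\item[(a)] $v_l\ne0$ for all $l<n$;
\item[(b)] for each $b\in[2s+1,n-2]$, no vector in $V$ vanishes on $[s+1,b-s]$ and agrees with $v$ on $[b+1,n]$.
\end{enumerate}
To see that this is possible, note that the two intervals in (b) contain $k+1$ dates in all. The corresponding coordinates satisfy a relation $\sum_a\alpha_ax_a=0$ on $V$, with every $\alpha_a\ne0$. So (b) holds if $\sum_{a>b}\alpha_av_a\ne0$. Because $2\le n-b\le k$, the functional $\sum_{a>b}\alpha_ax_a$ is not a multiple of $x_n$ on $V$. Nor is $x_l$, for $l<n$. It is therefore enough to avoid finitely many proper subspaces of $\{x\in V:x_n=0\}$ and then rescale.

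Choose $v'$ in the same way with time reversed, so that $v'_1=0$ and $v'_n=1$. Put
\[
K:=K_0+v\otimes v'+v'\otimes v,\qquad T:=T_0+v^{\otimes3}+(v')^{\otimes3}.
\]
Then $K_{[n]}=v$ and $T_{[1]}=v\otimes v$.

Given $A$, $\dot K$ and $\dot T$ as in the statement, let $z:=N_{[n]}$. By \eqref{eq:slice} and the hypothesis on $N$,
\begin{equation}\label{eq:z}
z-Av\in V,\qquad z_a=0\quad\text{for }a\le n-s .
\end{equation}
We will show that $z=0$.

\medskip\noindent\emph{Step 2: $z$ is proportional to $v$ on the last $k+1$ dates.}
By \eqref{eq:slice} and \eqref{eq:z},
\[
(A\cdot T+\dot T)_{[1]}=v\otimes z+z\otimes v-R
\]
for some $R\in\Sym^2V$. If $s+1\le a\le b-s$, then $\{1,a,b\}$ is separated and $z_a=0$. Hence $R_{ab}=v_az_b$. In other words, for each $b$ the vector
\[
r^b:=R_{[b]}-z_bv\in V
\]
vanishes on $[s+1,b-s]$.

For $b=n$ and $b=n-1$ this interval has at least $k$ dates, so $r^n=r^{n-1}=0$. Symmetry of $R$ then gives $z_nv_{n-1}=z_{n-1}v_n=0$. Thus, with $\kappa:=z_{n-1}/v_{n-1}$, the relations
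\begin{equation}\label{eq:descend}
z_b=\kappa v_b,\qquad r^b=0
\end{equation}
hold for $b=n-1$ and $b=n$.

Let $b\in[2s+1,n-2]$, and suppose that \eqref{eq:descend} holds at all later dates. For $a>b$,
\[
r^b_a=R_{ab}-z_bv_a=z_av_b-z_bv_a=(\kappa v_b-z_b)\,v_a .
\]
By (b), $z_b=\kappa v_b$. Then $r^b$ has $k+1$ zero coordinates, so $r^b=0$. By descending induction, $z=\kappa v$ on $[2s+1,n]$.

\medskip\noindent\emph{Step 3: $z=0$.}
We claim that $z=\kappa v$ on $[n-s,n]$. If $k\ge s$, this interval lies in $[2s+1,n]$, and the claim follows from Step~2.

Suppose that $k<s$. Let the rows of $(f_1,\dots,f_n)$ be a basis of $V$. By its definition, $N$ can be written as
\[
N_{ab}=f_a^\top g_b+g_a^\top f_b
\]
with $g_a\in\R^k$. Let $H$ be the matrix such that $g_a=Hf_a$ for $a\le k$. For $b\ge k+s$ we have $N_{ab}=0$ for all $a\le k$, which forces $g_b=-H^\top f_b$. Consequently
\[
z_b=N_{nb}=-f_n^\top(H+H^\top)f_b,\qquad b\in[k+s,n].
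\]
So $z$ agrees on $[k+s,n]=[n-s-1,n]$ with a vector in $V$. By Step~2 that vector agrees with $\kappa v$ on $k+1$ dates, so it equals $\kappa v$. This proves the claim.

Since $z_{n-s}=0$ and $v_{n-s}\ne0$, we get $\kappa=0$. Thus $z=0$, and $Av\in V$ by \eqref{eq:z}. The same argument with time reversed uses $K_{[1]}=v'$ and $T_{[n]}=v'\otimes v'$, and gives $Av'\in V$.

\medskip\noindent\emph{Step 4: reduction to $V_0$.}
We may subtract from $A$ any linear map of $V$ into itself, since its effect can be absorbed in $\dot K$ and $\dot T$. So we may assume that $Av=Av'=0$, and that $(Ax)_1=(Ax)_n=0$ for all $x\in V$. Then $A\cdot K=A\cdot K_0$ and $A\cdot T=A\cdot T_0$. Both tensors vanish whenever an index equals $1$ or $n$.

It follows that the separated entries of $\dot K_{[n]}$ and $\dot T_{[n]}$ within $[1,n-s]$ vanish. This interval has $k+s+1$ dates, so both slices are zero by Lemma~\ref{lem:monomial}(ii) applied to it. The slices at date $1$ vanish for the same reason. Hence $\dot K\in\Sym^2V_0$ and $\dot T\in\Sym^3V_0$. The induction hypothesis gives $A(V_0)\subseteq V_0$, which completes the proof.
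\end{proof}

\subsection{Proof of identification}

We use the following facts about semialgebraic sets \citep[Chapter~2]{bochnak1998}. Sets defined from polynomial inequalities by Boolean operations and quantifiers are semialgebraic. Taking a closure, or an image under a semialgebraic map, does not increase dimension. A discrete semialgebraic set is finite. A semialgebraic subset of a semialgebraic manifold has measure zero if and only if it has empty interior, and if and only if it has smaller dimension than the manifold. In Euclidean space, such a subset lies in the zero set of a nonzero polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
The parameters for which one of the conclusions fails form a semialgebraic set. It is enough to show that this set has measure zero. We may assume that $V$ is in general position.

\medskip\noindent\emph{Step 1: finitely many candidates.}
First let $n=k+2s+1$. Let $\cP$ be the set of triples $(V',K',T')$ with $\dim V'=k$, $K'\in\Sym^2V'$ and $T'\in\Sym^3V'$. It is a vector bundle over the Grassmannian, and hence a connected analytic manifold. It is semialgebraic when subspaces are identified with their projectors. Let $\Phi$ map a triple to the separated entries of $K'$ and $T'$.

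A chart at $(V',K',T')$ sends $(A,\dot K,\dot T)$, where $A:V'\to(V')^\perp$, to
\[
\big((I+A)V',\ (I+A)^{\otimes2}(K'+\dot K),\ (I+A)^{\otimes3}(T'+\dot T)\big).
\]
In this chart, the derivative of $\Phi$ lists the separated entries of $A\cdot K'+\dot K$ and $A\cdot T'+\dot T$. At a triple provided by Lemma~\ref{lem:rigid}, a vector in its kernel has $A=0$. It then has $\dot K=0$ and $\dot T=0$, by Lemma~\ref{lem:monomial}(ii). So $\Phi$ is an immersion at one point, and by analyticity it is an immersion almost everywhere.

Let $\cC\subset\cP$ be the set where $\Phi$ is not an immersion or $K'$ has rank less than $k$. It is semialgebraic, with dimension less than $\dim\cP$. The same is true of the closure $\overline{\Phi(\cC)}$. Every nonempty open subset of $\cP$ has an image of dimension $\dim\cP$. Therefore
\[
\cC':=\Phi^{-1}\big(\overline{\Phi(\cC)}\big)
\]
has empty interior, and so it has measure zero. The fiber of $\Phi$ through a point outside $\cC'$ does not meet $\cC$. It is thus discrete, and hence finite.

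The map $(F,G_B,\tau)\mapsto(V,K,T)$ is a submersion. So $(V,K,T)\notin\cC'$ for almost every parameter.

\medskip\noindent\emph{Step 2: the first moment selects one candidate.}
Fix such $F$, $G_B$ and $\tau$. Only finitely many subspaces $V'\ne V$ occur in the fiber through $(V,K,T)$, and each meets $V$ in a proper subspace. For almost every $\mu$, the vector $m=F^\top\mu$ lies in none of them.

Now let $\sigma'\in\cM_k$ satisfy $\sep(\sigma')=\sep(\sigma)$, and let $V'$ be a $k$-dimensional subspace that carries $\sigma'$. Then $V'$ occurs in the fiber and contains $m$, so $V'=V$. Lemma~\ref{lem:monomial}(ii) gives $\sigma'=\sigma$. This proves (i). Every point of $\cM_{k-1}$ gives a triple in $\cC$, which proves (iii).

\medskip\noindent\emph{Step 3: longer windows.}
Let $n\ge k+2s+1$. For almost every parameter, Steps~1 and~2 apply to each subwindow of $k+2s+1$ consecutive dates. Restriction to a subwindow maps $\cM_r$ into the corresponding set for that subwindow, so (iii) is inherited.

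Suppose that $\sigma'\in\cM_k$ and $\sep(\sigma')=\sep(\sigma)$. Then $K'$ agrees with $K$ on every subwindow. Any two dates are separated or lie in a common subwindow, so $K'=K$. Since $\col(K)=V$, the point $\sigma'$ is carried by $V$. Lemma~\ref{lem:monomial}(ii) again gives (i).

\medskip\noindent\emph{Step 4: stability.}
Near $\sigma$, the carrying subspace is $\col(K')$, a smooth function of $K'$. So $\cM_k$ is a smooth submanifold there. Take a tangent vector at $\sigma$ whose separated entries vanish. Its first component is zero. Write its other components as $A\cdot K+\dot K$ and $A\cdot T+\dot T$, with $A:V\to V^\perp$.

These components vanish on every subwindow, because $\Phi$ is an immersion at the restricted triple. As in Step~3, $A\cdot K+\dot K=0$. Projecting one index onto $V^\perp$ gives $AK=0$, and so $A=0$. Then $\dot T=0$ by Lemma~\ref{lem:monomial}(ii), and the tangent vector is zero. Thus $\sep$ is an immersion of $\cM_k$ at $\sigma$, which implies (ii).
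\end{proof}

\section{Indeterminacy below the threshold}\label{app:B}

Replacing $(F,B_i)$ by $(G_B^{1/2}F,\,G_B^{-1/2}B_i)$ changes neither the signal nor $\cB$. For each $G_B$ it acts invertibly on $(F,\mu)$, so it carries semialgebraic exceptional sets of measure zero to sets of the same kind. We may therefore take $G_B=I_k$, so that $K=F^\top F$. The separated moments of orders one and two are
\[
\Psi_n(F,\mu):=\big(F^\top\mu,\ (f_a^\top f_b)_{b-a\ge s}\big).
\]

\begin{lemma}[Two moments leave the Gram matrix free]\label{lem:flex}
Let $k<n\le k+2s$, with $k\ge6$ or $k>3+q/2$. For generic $(F,\mu)$, every neighborhood of $(F,\mu)$ contains a pair $(F',\mu')$ with
\[
\Psi_n(F',\mu')=\Psi_n(F,\mu),\qquad (F')^\top F'\ne F^\top F .
\]
\end{lemma}

\begin{proof}
Call $n$ \emph{flexible} if, at generic points, the kernel of $d\Psi_n$ contains a vector $(\dot F,\dot\mu)$ with $\dot K:=\dot F^\top F+F^\top\dot F\ne0$. The ranks of $d\Psi_n$ and of $d(\Psi_n,K)$ are generically constant, so such a vector either exists generically or fails to exist generically. By the constant rank theorem, it is enough to show that $n$ is flexible.

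If $n\le s$, there are no separated pairs, and $(\dot F,\dot\mu)=(F,-\mu)$ serves. If some $n\ge s$ is not flexible, then neither is $n+1$. Indeed, two dates at most $q$ apart both lie in $[1,n]$ or both lie in $[2,n+1]$. It therefore remains to treat $n=k+2s$.

Suppose that $k>3+q/2$. The kernel has dimension at least
\begin{equation}\label{eq:count}
(n+1)k-n-\binom{n-q}{2}=\binom k2+s\Big(k-3-\frac q2\Big)>\binom k2 .
\end{equation}
A vector in the kernel with $\dot K=0$ has $\dot F=\Omega F$ for a skew-symmetric $\Omega$, and its $\dot\mu$ is determined by $\dot F$. Such vectors span at most $\binom k2$ dimensions, so $n$ is flexible.

Otherwise $6\le k\le3+q/2$, and hence $k\le s$. Split the dates into the first $s$, the middle $k$ and the last $s$. For a symmetric matrix $H$ with $H\mu=0$, put
\[
\dot\mu=0,\qquad \dot f_a=Hf_a\ \text{ on the first block},\qquad \dot f_a=-Hf_a\ \text{ on the last block}.
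\]
Leave $\dot f_a$ free on the middle block. This gives at least $\binom k2+k^2$ unknowns.

Neither outer block contains a separated pair, so all kernel equations that involve no middle date are satisfied. A middle date is separated from $n-2q-1=k+1$ dates, and it enters one first moment. At most $k(k+2)$ equations remain. Since $\binom k2>2k$ for $k\ge6$, they have a nonzero solution.

If this solution had $\dot K=0$, then $f_a^\top Hf_b=0$ for all $a$ and $b$ in the first block. These $f_a$ span $\R^k$, so $H=0$. The entries of $\dot K$ between the first and middle blocks would then force the remaining unknowns to vanish. This is a contradiction, so $\dot K\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonest}]
\emph{Step 1: matching all separated moments.}
Take $(F',\mu')$ from Lemma~\ref{lem:flex}. For $3\le r\le n$, let $\tau_r$ be the $r$th moment tensor of $\nu$. Let $L_r(F)$ be the linear map that sends an $r$th moment tensor of the exposures to the separated $r$th moments of the signal. Since $n\le k+2s\le k+(r-1)s$, Lemma~\ref{lem:monomial}(i) shows that $L_r(F)$ is onto. For $F'$ near $F$ we can therefore solve
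\[
L_r(F')\,\tau'_r=L_r(F)\,\tau_r,
\]
with $\tau'_r\to\tau_r$ as $F'\to F$.

Because $\nu$ has a density, the monomials of degree at most $n$ have an invertible Gram matrix in $L^2(\nu)$. So there is a polynomial $P$ of degree at most $n$ such that $\nu':=(1+P)\nu$ has mass one, mean $\mu'$, second moment $I_k$, and higher moments $\tau'_3,\dots,\tau'_n$. The coefficients of $P$ tend to zero as $(F',\mu')\to(F,\mu)$. As $\nu$ has compact support, $\nu'$ is a probability once $(F',\mu')$ is close enough.

The two signals are now bounded and have the same separated moments of every order. Their second moments $K$ and $K'$ differ.

\medskip\noindent\emph{Step 2: matching the data.}
In each model, draw the rows of the data independently from the laws $P_{x_i}$ of Proposition~\ref{prop:hide}, using a common $L$. The rows have the same law in both models. Let $C_0$ be their common second moment.

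The matrix $K-K'$ is nonzero, and it vanishes at separated pairs. So there is a unit vector $u$, supported on one date or on two dates at most $q$ apart, with $u^\top(K-K')u\ne0$. Complete it to an orthonormal basis $u_1,\dots,u_n$ with $u_j=u$. Use for this the coordinate vectors outside the support of $u$ and, if needed, one more vector within that support.

In both models, add to each row an independent copy of
\[
\sqrt t\,\sum_{a=1}^n\sqrt{n+1-a}\;\varepsilon_au_a ,
\]
where the $\varepsilon_a$ are independent symmetric signs. This vector is bounded, mean zero and $q$-dependent. Part (ii) holds by construction. Part (i) follows from Proposition~\ref{prop:hide}(i), Remark~\ref{rem:suff}(a) and the strong law of large numbers.

\medskip\noindent\emph{Step 3: the errors differ.}
In both models, $C$ converges almost surely to
\[
C_t:=C_0+t\sum_a(n+1-a)\,u_au_a^\top .
\]
For large $t$ the eigenvalues of $C_t$ are simple, and its $j$th unit eigenvector $w$ is close to $\pm u$. Fix $t$ so large that $w^\top(K-K')w\ne0$. By \eqref{eq:target} and the strong law, the two errors converge almost surely to
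\[
1-\frac{w^\top Kw}{w^\top C_tw}\qquad\text{and}\qquad1-\frac{w^\top K'w}{w^\top C_tw}.
\]
These differ, which proves (iii).

\medskip\noindent\emph{Conclusion.}
Suppose that some estimator were consistent for all parameters outside the zero set of a nonzero polynomial. The perturbation in Step~1 shows that the first three moments of compactly supported densities fill an open set. So we can choose $(F,\nu)$, and then $(F',\nu')$, with parameters outside that zero set.

In each model the estimator is consistent given almost every sequence of exposures. By bounded convergence, it converges in probability to that model's limiting error. This contradicts (ii) and (iii).
\end{proof}

\begin{remark}[Models with intercepts]
Classical factor analysis includes an unknown intercept for each date, so first moments carry no information about $V$. In that setting, for every $k\ge2$ and $q\ge0$, the separated central moments generically determine $K$ up to finitely many values if and only if $n\ge k+2q+3$.

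Sufficiency is Step~1 of the proof of Theorem~\ref{thm:id}, applied to each subwindow. For necessity, drop $\mu$ from Lemma~\ref{lem:flex}. The excess in \eqref{eq:count} becomes $s(k-1-q/2)$, which is positive if $k>s$. If $k\le s$, the second construction has $\binom{k+1}{2}+k^2$ unknowns and at most $k(k+1)$ equations, an excess of at least $\binom k2>0$. Step~1 of the preceding proof, with $\mu'=\mu=0$, then matches the higher moments.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1956)]{anderson1956}
Anderson, T.~W., and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 5, 111--150.

\bibitem[Asimow and Roth(1978)]{asimow1978}
Asimow, L., and Roth, B. (1978). The rigidity of graphs. \emph{Transactions of the American Mathematical Society}, 245, 279--289.

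\bibitem[Bai(2003)]{bai2003}
Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica}, 71, 135--171.

\bibitem[Bartlett(1937)]{bartlett1937}
Bartlett, M.~S. (1937). The statistical conception of mental factors. \emph{British Journal of Psychology}, 28, 97--104.

\bibitem[Bekker and ten Berge(1997)]{bekker1997}
Bekker, P.~A., and ten Berge, J.~M.~F. (1997). Generic global identification in factor analysis. \emph{Linear Algebra and its Applications}, 264, 255--263.

\bibitem[Ben-Moshe(2021)]{benmoshe2021}
Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. \emph{Econometric Theory}, 37, 633--663.

\bibitem[Bernstein et~al.(2026)]{bernstein2026}
Bernstein, A., Goldberg, L.~R., Gunther, N., Kercheval, A., Lan, T., Lin, Y., and Yao, D. (2026). Principal component error in high-dimensional factor models. arXiv:2609.20550.

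\bibitem[Bochnak et~al.(1998)]{bochnak1998}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Bonhomme and Robin(2009)]{bonhomme2009}
Bonhomme, S., and Robin, J.-M. (2009). Consistent noisy independent component analysis. \emph{Journal of Econometrics}, 149, 12--25.

\bibitem[Connor and Korajczyk(1986)]{connor1986}
Connor, G., and Korajczyk, R.~A. (1986). Performance measurement with the arbitrage pricing theory: A new framework for analysis. \emph{Journal of Financial Economics}, 15, 373--394.

\bibitem[Cui and Xu(2026)]{cui2026}
Cui, C., and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

\bibitem[Fortin et~al.(2023)]{fortin2023}
Fortin, A.-P., Gagliardini, P., and Scaillet, O. (2023). Latent factor analysis in short panels. arXiv:2306.14004.

\bibitem[Goldberg et~al.(2022)]{goldberg2022}
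Goldberg, L.~R., Papanicolaou, A., and Shkolnik, A. (2022). The dispersion bias. \emph{SIAM Journal on Financial Mathematics}, 13, 521--550.

\bibitem[Gurdogan and Shkolnik(2026)]{gurdogan2026}
Gurdogan, H., and Shkolnik, A. (2026). Recovery limits for eigenvector alignment in HDLSS spiked covariance models. arXiv:2609.23081.

\bibitem[Jones(2001)]{jones2001}
Jones, C.~S. (2001). Extracting factors from heteroskedastic asset returns. \emph{Journal of Financial Economics}, 62, 293--325.

\bibitem[Jung et~al.(2012)]{jung2012}
Jung, S., Sen, A., and Marron, J.~S. (2012). Boundary behavior in high dimension, low sample size asymptotics of PCA. \emph{Journal of Multivariate Analysis}, 109, 190--203.

\bibitem[Kovtun et~al.(2007)]{kovtun2007}
Kovtun, M., Akushevich, I., Manton, K.~G., and Tolley, H.~D. (2007). Linear latent structure analysis: Mixture distribution models with linear constraints. \emph{Statistical Methodology}, 4, 90--110.

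\bibitem[Ledermann(1937)]{ledermann1937}
Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. \emph{Psychometrika}, 2, 85--93.

\bibitem[Mooijaart(1985)]{mooijaart1985}
Mooijaart, A. (1985). Factor analysis for non-normal variables. \emph{Psychometrika}, 50, 323--342.

\bibitem[Reiers{\o}l(1950)]{reiersol1950}
Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18, 375--389.

\bibitem[Shapiro(1985)]{shapiro1985}
Shapiro, A. (1985). Identifiability of factor analysis: Some results and open problems. \emph{Linear Algebra and its Applications}, 70, 1--7.

\bibitem[Shearer(1985)]{shearer1985}
Shearer, J.~B. (1985). On a problem of Spencer. \emph{Combinatorica}, 5, 241--245.

\bibitem[Singer and Cucuringu(2010)]{singer2010}
Singer, A., and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM Journal on Matrix Analysis and Applications}, 31, 1621--1641.

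\bibitem[Zhang et~al.(2022)]{zhang2022}
Zhang, A.~R., Cai, T.~T., and Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. \emph{Annals of Statistics}, 50, 53--80.

\end{thebibliography}

\end{document}
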